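# Incentivized Exploration with Limited Retraining: A Tight Tradeoff Between Batches, Incentive Budget and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems retrain on a schedule, and their users may ignore recommendations. Without incentive constraints, $O(\log\log T)$ retrainings suffice for near-optimal regret. We show that this fails when the incentive budget is small. We study the $K$-product, $d$-dimensional linear model of Li, Cheng and Dai, with Bernoulli rewards, finitely supported covariates and a known prior. The budget $\epsilon$ bounds each user's expected gain from disobeying. For public schedules with $B\le d$ batches, we determine the worst-case Bayesian regret up to factors polynomial in $B$ and $\log(T/\epsilon)$. For $n=T/(Kd)$ and $\epsilon=n^{-\alpha}$, it equals $Kd\,n^{f_B(\alpha)}$ for an explicit exponent $f_B$. The excess $f_B(\alpha)-\frac12$ is $\Theta(2^{-B})$ when $\alpha<\frac12$, but is asymptotic to $\frac{\alpha-1/2}{(1-\ln 2)B}$ when $\alpha>\frac12$. In the latter regime, for any fixed $K$ and $d$, regret $\tilde O(\sqrt T)$ takes $\Theta(\log T/\log\log T)$ batches. If the schedule is random and hidden from users, $O((\log\log T)^2)$ batches suffice. The upper bounds hold for every prior, with no claim of computational efficiency.

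## 1. Introduction

Recommendation platforms rarely update their models after every user. They log feedback, retrain offline, and serve the new model until the next update. They also need users to try products whose quality is uncertain. Two constraints therefore act together:

- *limited retraining*: feedback affects recommendations only after the next update;
- *incentive compatibility*: users accept exploration only if it is offset by an incentive budget or by what the platform has already learned.

Li, Cheng and Dai (2026) work with both. Their algorithm RCB follows a cold start with inverse-gap sampling, and refits an offline model in $O(\log T)$ doubling epochs. Under assumptions on the prior, they state a regret bound of $\tilde O(\sqrt{KdT})$ plus a cold-start cost, subject to dynamic Bayesian incentive compatibility (DBIC). Their second stage builds on Simchi-Levy and Xu (2022), who show that $O(\log\log T)$ refits suffice when users always comply. We ask how far the doubling schedule can be shortened when they do not.

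**Table 1.** Comparison with prior work.

| Work | Incentives | Updates | Regret |
|---|---|---|---|
| Perchet et al. (2016); Gao et al. (2019) | None | $B$ batches | Tight exponent $\frac12+\Theta(2^{-B})$ |
| Sellke and Slivkins (2023) | Exact | Unrestricted | $O(\sqrt{KT})$ plus a prior-dependent term |
| Li, Cheng and Dai (2026) | Budget $\epsilon$ | Doubling epochs | $\tilde O(\sqrt{KdT})$ plus cold start |
| **This paper** | **Ex ante budget $\epsilon$** | **$B$ batches** | **Tight exponent for every budget, when $d\ge B$** |

We make three contributions.

1. *The tradeoff.* We prove a lower bound for all algorithms with a public schedule of $B\le d$ batches, and an upper bound for every prior that matches it up to $\mathrm{poly}(B,\log(T/\epsilon))$ factors (Theorem 1).
2. *A phase transition.* If $\epsilon$ is polynomially below $\sqrt{Kd/T}$, the regret exponent approaches $\frac12$ at rate $1/B$ instead of $2^{-B}$. We find the leading constant (Theorem 2). For fixed $K$ and $d$, the number of doubling epochs can then be cut by a factor of order $\log\log T$, and no more, while keeping worst-case regret $\tilde O(\sqrt T)$ (Corollary 1).
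3. *The value of secrecy.* A hidden random schedule needs only $O((\log\log T)^2)$ batches (Theorem 4). Without incentives, even adaptive schedules give essentially no gain over fixed ones (Gao et al., 2019).

**Notations.** We write $[K]=\{1,\dots,K\}$, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. The letter $C$ denotes absolute constants. Throughout, $K\ge2$, $T\ge Kd$, $\epsilon\in(0,1]$, and
$$D=Kd,\qquad n=T/D,\qquad \ell=\ln(16BT/\epsilon).$$

## 2. Problem Formulation

An *instance* consists of a covariate distribution with finite support $\mathcal X\subset\mathbb R^d$ and a prior on $\beta=(\beta_1,\dots,\beta_K)$. The mean rewards $\mu(x,i)=x^\top\beta_i$ lie in $[0,1]$. The instance and the algorithm are public. In round $t\le T$:

1. A user arrives with an independent covariate $x_t$, which she and the platform both see.
2. The platform recommends an arm $I_t$. If she follows it, the reward is Bernoulli with mean $\mu(x_t,I_t)$.

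Expectations are taken assuming that earlier users complied. With $\mu^*(x)=\max_i\mu(x,i)$, the Bayesian regret is
$$\mathrm{Reg}=\sum_{t\le T}\mathbb E[\mu^*(x_t)-\mu(x_t,I_t)].$$

**Definition 1 (Ex ante $\epsilon$-DBIC).** An algorithm is ex ante $\epsilon$-DBIC if, for all $t$, all $x\in\mathcal X$ and all deviations $\sigma:[K]\to[K]$,
$$\mathbb E[\mu(x,\sigma(I_t))-\mu(x,I_t)\mid x_t=x]\le\epsilon. \tag{1}$$
It is *exactly DBIC* if this holds with $0$ on the right.

Li, Cheng and Dai define their constraint conditionally on $I_t=i$. For a user who knows her covariate, that form implies (1), so our lower bounds apply to it. Their proof for the exploitation stage works with a probability-weighted form, which also implies (1). Our upper bounds for general priors concern (1) only. Under the conditional form, some priors make an arm impossible to explore at all. Corollary 2 obtains exact DBIC under an additional assumption.

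**Definition 2 (Schedules).** A *public schedule* with $B$ batches is a deterministic sequence $0=t_0\le t_1\le\dots\le t_B=T$, which may depend on the instance. A recommendation in batch $s$, meaning $t_{s-1}<t\le t_s$, may depend on private randomness, on the covariates so far, and on the rewards of rounds up to $t_{s-1}$. A *secret schedule* is drawn at random before round 1. Its distribution is public and its realization is hidden from users.

> **Key challenge.** Information pays for further exploration only after a retraining. Long batches earn more information per retraining, but they are costly while any group of users is still served badly.

## 3. Algorithms

We first compute how accurate the platform can be in each batch. We then construct exploration procedures, called *ladders*, that reach these accuracies.

### 3.1 Exploration Calibration

Measure time and regret in units of $D$, and fix a regret allowance $r\ge1$. We define accuracies $\Delta_1,\Delta_2,\dots$ recursively, starting from $\Delta_1=1$.

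Suppose $\Delta_1,\dots,\Delta_{b-1}$ are known. For a trial scale $\Delta\in(0,1]$, put $m_1=0$ and $e_0(m)=1$. For $s=1,\dots,b-1$, put
$$
\begin{aligned}
w_s&=\min\{\Delta_s,\max(\epsilon,\Delta m_s)\}, & W_s&=r\,w_s/\Delta_s,\\
e_s(m)&=\min\Big\{1,\sqrt{m\,e_{s-1}(m)/W_s}\Big\},\quad & m_{s+1}&=\max\{m\in[0,1]:e_s(m)\le\Delta\}.
\end{aligned}\tag{2}
$$
Let $\Delta_b$ be the least $\Delta$ for which $m_b=1$. It exists by Lemma 1. Finally, define
$$r_B(n,\epsilon)=\inf\{r\ge1:\ r/\Delta_B\ge n\}.$$

These quantities have the following meaning.

- $\Delta_s$ is the regret per round in batch $s$, so this batch can last $r/\Delta_s$.
- $m_s$ is the probability that gaps of size $\Delta$ are resolved before batch $s$.
- $w_s$ is the exploration loss that can be afforded per round, and $W_s$ is its total over the batch.
- $e_s(m)$ is the accuracy reached if this loss is spent on a hidden event of probability $m$.

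### 3.2 Exploration Stage

**Definition 3 (Ladder).** A ladder has a scale $\Delta\in(0,1)$, integers $1\le c_0<b$, and *cohorts* $c=c_0+1,\dots,b$. It has numbers $n_s,w_s>0$ for $1\le s<b$, masses $m_c\in(0,1]$, and accuracies $e_{c,s}\in[\Delta,1]$ for $0\le s<c$. Cohort $c$ is *active* in batch $s<c$ if $e_{c,s}<1$. We require:

- **(L1)** $m_b=1$, $w_s\le\epsilon$ for $s\le c_0$, and $w_s=\Delta m_s$ for $s>c_0$.
- **(L2)** $e_{c,0}=1$, $e_{c,c-1}=\Delta$, and $e_{c,s}$ is nondecreasing in $c$.
- **(L3)** If $c$ is active in batch $s$, then $n_se_{c,s}^2\ge\max\{1,\ m_ce_{c,s-1}/w_s\}$.

A ladder runs during batches $1,\dots,b-1$. Each cohort learns to imitate its predecessor, and then subsidizes its successors for one batch.

**(1) Hidden cohorts.** Before round 1, cohort $c$ is secretly switched on with probability $m_c$. Independently of everything else, each round is assigned to at most one cohort, with probability $\theta$ for each. Cohort $c$ keeps its own data, denoted $S_{c,s}$ after batch $s$. Its data and messages are always defined as though it were on.

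**(2) Messages.** Let $\pi_{c_0}(\cdot\mid x,\beta)$ be the point mass on the best arm, breaking ties by index. For each cohort $c$, set
$$Q_c(\cdot\mid x,S)=\mathbb E[\pi_{c-1}(\cdot\mid x,\beta)\mid S],\qquad \pi_c(\cdot\mid x,\beta)=\mathbb E[Q_c(\cdot\mid x,S_{c,c-1})\mid\beta].$$
The first expectation is under the posterior given the data $S$. Let $M_{c,s}\in[K]$ denote a draw from $Q_c(\cdot\mid x,S_{c,s})$. Write $M_c=M_{c,c-1}$, and let $M_{c_0}$ be the best arm. Thus $M_c$ has conditional law $\pi_c$.

In batch $s$, a message $M$ becomes a recommendation through a *labeling* $\phi_s$, which is a $K\times K$ stochastic matrix for each $x$. Define
$$\mathcal R_x(M,\phi)=\mathbb E[\mu^*(x)-\mu(x,\phi(M))],$$
and let $\mathcal R(M,\phi)$ be its average over $x$. We take $\phi_0,\dots,\phi_{c_0}$ to be the identity.

**(3) Recommendations.** Suppose a round of batch $s$, with covariate $x$, is assigned to a cohort $c$ that is on.

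- If $c$ is active, then with probability
$$\xi_{c,s}(x)=\frac{w_s}{w_s+m_c\,\mathcal R_x(M_{c,s-1},\phi_{s-1})}\tag{3}$$
it recommends $\phi_s(M_{c,s-1})$ and records the covariate, arm and reward.
- If $c=s$, it recommends $\phi_s(M_s)$.

Messages and labels are drawn afresh in every round. In all other cases the ladder does not serve the round.

**(4) Choice of labelings.** For a labeling $\phi$, let
$$F_{s,x}(\phi)=\mathbf 1\{s>c_0\}\,m_s\mathcal R_x(M_s,\phi)+\sum_{c\text{ active in }s}m_c\,\xi_{c,s}(x)\,\mathcal R_x(M_{c,s-1},\phi).\tag{4}$$
For $s>c_0$ we require that $\phi_s$ minimize $F_{s,x}$ at every $x$, with the message laws and the rates $\xi$ held fixed. These laws depend on the labelings, so this is a fixed-point condition. Lemma 4 shows that it has a solution.

### 3.3 Exploitation Stage

Take $r=2r_B(n,\epsilon)$ and $\theta=1/(2B^2)$. For every $b\le B$ with $\Delta_b<1$, build ladder $b$ from recursion (2) at scale $\Delta=\Delta_b$, with
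$$n_s=r/\Delta_s,\qquad e_{c,s}=e_s(m_c),\qquad c_0=\max\{s<b:\Delta m_s\le\epsilon\}.$$
Run these ladders in parallel, assigning each round to at most one cohort overall. Batch $s$ has length $\lceil 2C_0B^4D\ln(2K)\,r/\Delta_s\rceil$, where $C_0$ is the constant of Lemma 6. Stop at round $T$.

A round of batch $s$ that no ladder serves is *organic*. It receives the arm of highest posterior mean given the data of the last cohort of ladder $s$. If $\Delta_s=1$, it receives the arm of highest prior mean.

## 4. Theory

### 4.1 Matching Regret Bounds

**Theorem 1 (Batch–Budget–Regret Tradeoff).** *Consider ex ante $\epsilon$-DBIC algorithms with a public schedule of $B$ batches.*

*(a) On every instance, some such algorithm has*
$$\mathrm{Reg}\le CB^7\ln(2K)\cdot Kd\;r_B(n,\epsilon).$$

*(b) If $d\ge B$, there is an instance, with independent priors across arms, on which every such algorithm has*
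$$\mathrm{Reg}\ge \frac{Kd\;r_B(n,\epsilon)}{CB^3\ell^2}.$$

Recursion (2) is preserved when all its quantities are raised to a common positive power. Hence $r_B(n,n^{-\alpha})=n^{f_B(\alpha)}$ for $n>1$ and $\alpha\ge0$, where $f_B$ does not depend on $n$.

For example, $f_2(\alpha)=\min\{1,(2+\alpha)/3\}$. The exponent $f_3(\alpha)$ takes the successive values
$$\frac{4+\alpha}{7},\qquad\frac{1+\alpha}{2},\qquad\frac{5+2\alpha}{8},\qquad\frac{5+\alpha}{7},\qquad1,$$
with breakpoints at $\alpha=\frac15,\frac12,\frac56,2$. At $\alpha=0$ we recover the classical exponents $\frac23$ and $\frac47$.

**Theorem 2 (Phase Transition).** *Fix $\alpha$ and let $B\to\infty$. Then*
$$
f_B(\alpha)-\frac12=
\begin{cases}
\Theta_\alpha(2^{-B}), & 0\le\alpha<\frac12,\\[4pt]
(1+o(1))\,\dfrac{\alpha-1/2}{(1-\ln2)\,B}, & \alpha>\frac12.
\end{cases}
$$

Two effects determine the constant.

- *Earlier budgets limit later growth.* Large gaps must be ruled out before small ones can be measured cheaply. This work is paid for in earlier batches, when the subsidy was smaller. It halves the logarithmic growth rate of the subsidy.
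- *Covariates share one schedule.* Users with large unresolved gaps force short batches, and these slow the learning for users with small gaps. This produces the factor $\int_{1/2}^1(2-1/u)\,du=1-\ln2$.

### 4.2 Batch Complexity

The rate $1/B$, with a smaller constant, holds in every dimension. The case $d=1$ is incentivized exploration without covariates.

**Theorem 3 (Lower Bound in Any Dimension).** *Let $B\ge2$ and $\epsilon\le n^{-1/2}$. There is an instance, with independent priors across arms, on which every ex ante $\epsilon$-DBIC algorithm with a public schedule of $B$ batches has*
$$\mathrm{Reg}\ge\frac1{CB^2\ell^2}\min\Big\{T,\ \sqrt{KdT}\,(\epsilon\sqrt n)^{-1/(2B-3)}\Big\}.$$
*This remains true if (1) is required only on average over $x_t$.*

**Corollary 1 (Number of Retrainings).** *Fix $K$, $d$ and $\alpha$, and let $\epsilon=n^{-\alpha}$. Consider ex ante $\epsilon$-DBIC algorithms with public schedules that must achieve regret $\sqrt T\,\mathrm{polylog}(T)$ on every instance. If $\alpha<\frac12$, then $O(\log\log T)$ batches suffice. If $\alpha>\frac12$, then $\Theta(\log T/\log\log T)$ batches are necessary and sufficient.*

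*Proof.* Sufficiency follows from Theorems 1(a) and 2. For necessity we may assume $2\le B\le\log T$. Theorem 3 then forces $n^{(\alpha-1/2)/(2B-3)}\le\mathrm{polylog}(T)$. ∎

### 4.3 Secret Schedules and Exact Incentives

**Theorem 4 (Secret Schedules).** *Let $n\ge4$ and $k=\lceil\log_2\log_2n\rceil$. On every instance there is an ex ante $\epsilon$-DBIC algorithm with a secret schedule of at most $k(k+1)+1$ batches and*
$$\mathrm{Reg}\le C\big(k+\ln(1/\epsilon)\big)^{10}\ln(2K)\sqrt{KdT}.$$

The number of batches here does not depend on $\epsilon$. The subsidy still grows through many steps, but different steps take place in different realizations of the schedule.

A small chance of persuading users can replace the budget. A *$(\tau,\rho)$-tip*, with $\tau\in(0,1]$ and $0<\rho\le1/(2K)$, is a signal $Z\in\{0,\dots,K\}$ about $\beta$ that only the platform observes, before round 1. For all $x$ and all distinct $i,j\in[K]$, it satisfies
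$$\Pr(Z=i)=\rho,\qquad \mathbb E[\mu(x,i)-\mu(x,j)\mid Z=i]\ge\tau.$$
The tip plays the role of the non-degeneracy assumptions of Mansour et al. (2020) and Li, Cheng and Dai.

**Corollary 2 (Exact DBIC).** *Consider exactly DBIC algorithms with a public schedule of $B$ batches.*

*(a) On every instance with a $(\tau,\rho)$-tip, some such algorithm has*
$$\mathrm{Reg}\le CB^7\ln(2K)\,Kd\;r_B(n,\tau\rho)+K\rho T.$$

*(b) Whenever Theorem 1(b) or Theorem 3 applies with $\epsilon=2K\rho$, half of its lower bound holds on some instance with a $(1,\rho)$-tip.*

For fixed $K$ and $\tau$, and $\rho=n^{-\alpha}$ with $\alpha>\frac12$, exact DBIC therefore has the same batch complexity as in Corollary 1. By Lemma 1(b), it also has the same exponent $f_B(\alpha)$ when $d\ge B$.

**Remark 1 (Scope).** The hard priors are discrete and depend on $T$, as is usual in minimax lower bounds. They do not contradict guarantees for a fixed Gaussian prior whose non-degeneracy parameters are constants. They show what retraining costs when both the budget and the chance of persuasion are small.

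## 5. Conclusion

We characterized the tradeoff among regret, an ex ante incentive budget and the number of public retrainings, for $d\ge B$. When the budget is polynomially below $\sqrt{Kd/T}$, a doubling schedule has nearly the fewest batches possible, unless retraining times are hidden. Three questions remain open: the exact exponent for $d<B$, whether $O(\log\log T)$ secret batches suffice, and whether an efficient regression oracle can replace our posterior and fixed-point computations.

## Appendix A. Related Works

**Incentivized exploration.** The model goes back to Kremer et al. (2014), and hiding exploration among exploitation is due to Mansour et al. (2020). It is known that the probability of exploring can compound over time. Sellke and Slivkins (2023) make it grow exponentially; see also Cohen and Mansour (2019) and Schiffer and Sellke (2025). Our ladders use this idea. What we add is the optimal growth per retraining. Immorlica et al. (2020) implement a batched bandit algorithm through selective disclosure, for frequentist users and without a Bayesian incentive constraint. We know of no earlier bound showing that Bayesian incentives increase the order of batch complexity in $T$.

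**Information design.** Our labelings apply the revelation principle. Kalvit et al. (2024) also pass posterior samples through a map to obtain messages. Ramalingam et al. (2026) derive incentives from swap regret when users are unsure of their arrival times. Our users know their arrival times.

**Bandit algorithms.** Perchet et al. (2016) and Gao et al. (2019) obtain the minimax exponent $1/(2-2^{1-B})$. Gao et al. also prove a $\log T/\log\log T$ batch lower bound for *gap-dependent* regret, whereas ours concerns minimax regret. Zhang et al. (2021) split the dimensions into one subproblem per batch, as we do in Theorem 1(b). The rate (3) is in the spirit of inverse-gap weighting (Abe and Long, 1999). Lemma 5 combines the posterior-sampling identity of Russo and Van Roy (2014) with an exchangeability argument of the kind used by Mourtada and Rosasco (2022).

## Appendix B. Properties of the Calibration

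Unrolling (2) gives
$$e_{c-1}(m)=\min_{1\le a\le c}\ \prod_{s=a}^{c-1}(m/W_s)^{2^{s-c}},\tag{5}$$
where the empty product is $1$.

**Lemma 1.** *The number $\Delta_b$ exists, and $\Delta_b\ge r^{-(1-2^{1-b})}$. Moreover:*

*(a) $W_s$ and $m_s$ are nondecreasing in both $s$ and $\Delta$, and $e_s(m)$ is nonincreasing in both. Also $\Delta_b\le\Delta_{b-1}$.*

*(b) $\Delta_b$ does not increase when $r$ and $r\epsilon$ both weakly increase. In particular, $r/\Delta_B$ increases with $r$, and $r_B(n,\epsilon/\kappa)\le\kappa\,r_B(n,\epsilon)$ for $\kappa\ge1$.*

*(c) If $\Delta\le\Delta_b$ and $\Delta<1$, then $m_c>0$ and $e_{c-1}(m_c)=\Delta$ for $2\le c\le b$.*

*Proof.* We use induction on $b$, and write
$$W_s=\min\{r,\ \max(r\epsilon,r\Delta m_s)/\Delta_s\}.$$
A larger $m_s$ gives a larger $W_s$, hence a smaller $e_s$, hence a larger $m_{s+1}$. Induction on $s$ therefore gives monotonicity in $\Delta$ and in $(r,r\epsilon)$. It also gives monotonicity in $s$, starting from $e_1\le e_0$ and $m_2\ge m_1$.

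For $\Delta<1$, (5) shows that
$$m_c=\min\Big\{1,\ \max_{a<c}\Big(\Delta\prod_{s=a}^{c-1}W_s^{2^{s-c}}\Big)^{1/(1-2^{a-c})}\Big\}.$$
So $m_c>0$, and all the quantities are continuous in $\Delta\in(0,1)$. The set $\{\Delta:m_b=1\}$ is an interval containing $1$. Since $W_s\le r$, (5) bounds it below by $r^{-(1-2^{1-b})}$. It is closed by continuity. This proves existence, and the claims about $\Delta_b$ follow from those about $m_b$.

For (c), suppose $e_{c-1}(m_c)<\Delta$. Continuity in $m$ forces $m_c=1$. Continuity in $\Delta$ then gives $m_c=1$, and so $m_b=1$, at a slightly smaller scale. This contradicts $\Delta\le\Delta_b$. ∎

## Appendix C. Proof of the Lower Bounds

### C.1 Construction and Key Lemmas

Let the covariate be uniform on the standard basis of $\mathbb R^d$. Give each covariate $x$ a scale $\Delta=2^{-J}$, where the integer $J=J(x)$ lies in $[1,12\ell]$. Set $\mu(x,1)=\frac12$. For $i\ge2$, set $\mu(x,i)=\frac12+v_{x,i}/4$, where the $v_{x,i}$ are independent and
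$$
v_{x,i}=\begin{cases}
+\Delta & \text{with probability } p=\frac1{8(K-1)},\\
-2^{-j} & \text{with probability } \frac1{4J},\quad j=0,\dots,J-1,\\
-\Delta & \text{with probability } \frac34-p\ge\frac58.
\end{cases}
$$

Fix a pair $(x,i)$ with $i\ge2$, and draw its rewards in advance on a tape. Let $\omega$ collect all other randomness, including the algorithm's. Write $\Pr_v$ for the law given $v_{x,i}=v$. Let $N_s$ count the plays of this pair through batch $s$. Put
$$\delta=\exp(-\ell),\qquad \nu(u)=\frac1{32\ell u^2}.$$
Note that $B\delta\le\epsilon/16$.

**Lemma 2.** *Let $u\in[\Delta,1]$ be a power of two. If an event $E$ is determined by $\omega$ and the first $\lfloor\nu(u)\rfloor$ tape entries, then $\Pr_\Delta(E)\le2\Pr_{-u}(E)+\delta$.*

*Proof.* The two Bernoulli means lie in $[\frac14,\frac34]$ and differ by at most $u/2$. The log likelihood ratio of one entry thus has absolute value at most $2u$. Its $\Pr_\Delta$-mean is at most $4u^2/3$. The sum over $\lfloor\nu(u)\rfloor$ entries has mean at most $1/24$. By Hoeffding's inequality, it exceeds $\ln2$ with probability at most $\exp(-1/(32\nu(u)u^2))=\delta$. Otherwise the likelihood ratio is at most $2$. ∎

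We apply Lemma 2 to events of the form $\{N_{s-1}\le\nu\}\cap E'$, where $\nu\le\nu(u)$ and $E'$ concerns covariates and recommendations through batch $s$. These events qualify because the rewards of batch $s$ are not read during that batch.

Now fix a set $\mathcal X'$ of covariates with a common scale $\Delta$. Define the following quantities, each averaged over $x\in\mathcal X'$:
$$
\begin{aligned}
G_t&=\tfrac14\sum_{i\ge2}\mathbb E[(v_{x,i})_+\mathbf 1\{I_t=i\}\mid x_t=x],\\
L_t&=\tfrac14\sum_{i\ge2}\mathbb E[(v_{x,i})_-\mathbf 1\{I_t=i\}\mid x_t=x],\\
\mathrm{reg}_t&=\mathbb E[\mu^*(x)-\mu(x,I_t)\mid x_t=x],\\
q_c&=\frac1{K-1}\sum_{i\ge2}{\Pr}_\Delta\big(N_{c-1}>\nu(\Delta)\big).
\end{aligned}
$$
Constraint (1) with $\sigma\equiv1$ gives $L_t-G_t\le\epsilon$. This is our only use of incentives.

**Lemma 3.** *Suppose $L_t-G_t\le\epsilon$ for all $t$.*

*(a) For $t$ in batch $s$, $L_t\le3\epsilon+\Delta q_s$.*

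*(b) For $t$ in batch $s$, $\mathrm{reg}_t\ge L_t$. If $q_s\le\frac14$, then also $\mathrm{reg}_t\ge\Delta/100$.*

*(c) For $c\le B$ and any $e_0,\dots,e_{c-1}\in[\Delta,1]$,*
$$q_c\le B\delta+\frac{2^{16}\ell^2}{D}\sum_{s=1}^{c-1}\frac{e_s^2}{e_{s-1}}\sum_{t\le t_s}L_t.$$

*Proof.* Condition on $x_t=x$. Lemma 2 with $u=\Delta$ gives
$${\Pr}_\Delta(I_t=i)\le2{\Pr}_{-\Delta}(I_t=i)+\delta+{\Pr}_\Delta(N_{s-1}>\nu(\Delta)).$$
Multiply by $p\Delta/4$, sum over $i$, and average over $x$. Since $2p\le\frac12\cdot\frac58$,
$$G_t\le L_t/2+\Delta(q_s+\delta)/32.\tag{6}$$
Together with $L_t-G_t\le\epsilon$, this proves (a).

For (b), $\mu^*\ge\frac12$ gives $\mathrm{reg}_t\ge L_t$. Some arm has $v_{x,i}=\Delta$ with probability at least $1-\exp(-1/8)\ge\frac19$. Hence
$$\mathrm{reg}_t\ge\Delta/36+L_t-G_t.$$
If $q_s\le\frac14$, then (6) makes this at least $\Delta/36-\Delta/64\ge\Delta/100$.

For (c), we have $N_0=0$ and $\nu(e_{c-1})\le\nu(\Delta)$. So if $N_{c-1}>\nu(\Delta)$, then for some $1\le s<c$ the event
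$$E_s=\{N_{s-1}\le\nu(e_{s-1}),\ N_s>\nu(e_s)\}$$
occurs. Let $u$ be the power of two in $(e_{s-1}/2,e_{s-1}]$. Then $u\ge\Delta$. Lemma 2 and Markov's inequality give
$${\Pr}_\Delta(E_s)\le\delta+64\ell e_s^2\,\mathbb E_{-u}N_s.$$
The value $-u$ has prior probability at least $1/(4J)$. Each play at that value loses $u/4$, and $x$ arrives with probability $1/d$. Therefore the average of $\mathbb E_{-u}N_s$ over $i$ and $x$ is at most
$$\frac{16J}{u\,d\,(K-1)}\sum_{t\le t_s}L_t\le\frac{768\,\ell}{e_{s-1}D}\sum_{t\le t_s}L_t.$$
Summing over $s$ proves (c). ∎

### C.2 Proof of Theorem 1(b)

Let $r=\max\{1,r_B(n,\epsilon)/2\}$. Then $r/\Delta_B\le n$. For $r=1$ this holds because $\Delta_B=1$, and otherwise it follows from the definition of $r_B$. In particular, $\Delta_B\ge1/T$.

Split the covariates into $B$ groups, each of probability at least $1/(2B)$. The scale of group $b$ is the power of two in $(\Delta_b/4,\Delta_b/2]$. All scales satisfy $1\le J\le12\ell$.

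Suppose an algorithm has $\mathrm{Reg}\le\eta Dr$, where $\eta=2^{-31}/(B^3\ell^2)$. We prove by induction on $b$ that
$$t_b-t_{b-1}\le800B\eta Dr/\Delta_b.\tag{7}$$

Assume (7) for the earlier batches. Let $\mathcal X'$ be group $b$, and run recursion (2) at its scale $\Delta$. We claim that
$$q_c\le B\delta+m_c/8\qquad(c\le b).\tag{8}$$
This holds for $c=1$, since $q_1=0$. Suppose it holds for all $s<c$. For $t$ in batch $s<c$, Lemma 3(a) gives $L_t\le4\max(\epsilon,\Delta m_s)$. Lemma 3(b) gives $\sum_tL_t\le2B\eta Dr$. With (7), these two bounds show that the sum of $L_t$ over batch $s$ is at most $3200B\eta DW_s$. Since $W_s$ is nondecreasing,
$$\sum_{t\le t_s}L_t\le3200B^2\eta DW_s.$$

Apply Lemma 3(c) with $e_s=e_s(m_c)$. These numbers lie in $[\Delta,1]$ by Lemma 1, and (2) gives $W_se_s^2/e_{s-1}\le m_c$. Thus
$$q_c\le B\delta+2^{16}\cdot3200\,B^3\ell^2\eta\,m_c\le B\delta+m_c/8,$$
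which proves (8).

In particular $q_b\le\frac14$. By Lemma 3(b), every round of batch $b$ has expected regret at least $\Delta/(200B)\ge\Delta_b/(800B)$. This proves (7).

Summing (7) gives $T\le800B^2\eta Dr/\Delta_B<Dn=T$, a contradiction. ∎

### C.3 Proof of Theorem 3

Put $y=(\epsilon\sqrt n)^{-1/(2B-3)}\ge1$ and $A=2^{16}B\ell^2$. Give all covariates the same scale $\Delta$, the largest power of two not exceeding
$$\frac{\min\{1,y/\sqrt n\}}{32AB}.$$
Then $1/\Delta\le2^{22}B^2\ell^2\sqrt n$, so $J\le12\ell$. Take $\mathcal X'=\mathcal X$. Lemma 3 then needs only the averaged constraint.

Let $\bar L_c=\max_{t\le t_c}L_t$, where an empty maximum is $0$. Lemma 3(c) with all $e_s=\Delta$, followed by Lemma 3(a), gives
$$q_c\le B\delta+An\Delta\,\bar L_{c-1},\qquad \bar L_c\le4\epsilon+y^2\bar L_{c-1}.$$
Hence $\bar L_{B-1}\le4B\epsilon y^{2B-4}$. For every $c\le B$ it follows that
$$q_c\le B\delta+\epsilon\sqrt n\,y^{2B-3}/8\le\tfrac14.$$
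Lemma 3(b) now gives $\mathrm{Reg}\ge T\Delta/100$, which is the stated bound. ∎

## Appendix D. Proof of the Upper Bounds

### D.1 Key Lemmas

Fix a ladder, and let $T_s$ be the length of batch $s$.

**Lemma 4.** *There are labelings that satisfy the requirement after (4).*

*Proof.* The tuples $(\phi_s)_{c_0<s<b}$ form a compact convex set of finite dimension. If there are no such $s$, there is nothing to prove.

A cohort chooses arms using only its own earlier data, the covariate and independent randomness. So its posterior given a data set is the normalized product of the prior and the Bernoulli likelihood, whatever the labelings are. Define the posterior arbitrarily on data sets of zero marginal likelihood.

There are finitely many data sets. By induction on $c$, and on $s$ within each $c$, dominated convergence shows that $Q_c$, $\xi_{c,s}$, the law of $S_{c,s}$ given $\beta$, and $\pi_c$ are continuous in the tuple. Each $F_{s,x}$ is therefore a linear function whose coefficients are continuous in the tuple. The correspondence of minimizers has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point. ∎

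**Lemma 5.** *If cohort $c$ is active in batch $s$ and $s\le s'<c$, then*
$$\mathcal R(M_{c,s'},\phi_s)\le\mathcal R(M_{c-1},\phi_s)+C\sqrt{\frac{D\ln(2K)}{\theta T_s}\ \mathbb E_x\Big[\frac1{\xi_{c,s}(x)}\Big]}.$$

*Proof.* Write $\xi=\xi_{c,s}$. Let $z(x,i)\in\mathbb R^D$ contain $x$ in block $i$ and zeros elsewhere, so that $\mu(x,i)=z(x,i)^\top\beta$. We may project each $\beta_i$ onto the span of $\mathcal X$. Then $\beta$ is bounded, and we can choose $\lambda>0$ with $\lambda\|\beta\|^2\le1$ almost surely.

**Step 1: an estimator.** Let $z_1,\dots,z_{T_s}$ be the vectors that cohort $c$ records in batch $s$, with $z_t=0$ when it records nothing. Given $S_{c,s-1}$, they are i.i.d. and independent of $\beta$. With rewards $y_t$, define
$$V=\lambda I+\sum_tz_tz_t^\top,\qquad\hat\beta=V^{-1}\sum_tz_ty_t,\qquad h(x,i)=\min\{1,\|z(x,i)\|_{V^{-1}}\}.$$
Let $\hat\mu(x,i)$ be $z(x,i)^\top\hat\beta$ clipped to $[0,1]$.

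Condition on $\beta$ and the $z_t$. The error $z^\top(\hat\beta-\beta)$ is the sum of a bias of size at most $\|z\|_{V^{-1}}$ and a centered sub-Gaussian term with variance proxy at most $\|z\|_{V^{-1}}^2$. Hence, with $0/0=0$, the variable
$$Y=\max_i\frac{|\hat\mu(x,i)-\mu(x,i)|}{h(x,i)}$$
satisfies $\mathbb E[Y^2\mid x]\le C\ln(2K)$.

**Step 2: posterior sampling.** Draw a fresh covariate $x$. Draw $M\sim\pi_{c-1}(\cdot\mid x,\beta)$, independently of the cohort's data given $(x,\beta)$. Put $A=\phi_s(M)$ and $A'=\phi_s(M_{c,s'})$.

By the definition of $Q_c$, the triples $(x,S_{c,s'},A)$ and $(x,S_{c,s'},A')$ have the same law. Both $\hat\mu$ and $h$ are functions of $S_{c,s'}$. By Cauchy–Schwarz,
$$
\begin{aligned}
\mathbb E[\mu(x,A)-\mu(x,A')]&=\mathbb E[(\mu-\hat\mu)(x,A)]+\mathbb E[(\hat\mu-\mu)(x,A')]\\
&\le2\sqrt{\mathbb E[Y^2/\xi(x)]\ \mathbb E[\xi(x)h(x,A)^2]}.
\end{aligned}
$$
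The left side equals $\mathcal R(M_{c,s'},\phi_s)-\mathcal R(M_{c-1},\phi_s)$.

**Step 3: exchangeability.** Let $z_0=z(x,A)$ with probability $\theta\xi(x)$, and let $z_0=0$ otherwise. Given $S_{c,s-1}$, this vector has the same law as $z_1$. It is a function of $\beta$ and fresh randomness, so it is conditionally independent of $z_1,\dots,z_{T_s}$.

Put $V'=V+z_0z_0^\top$. The Sherman–Morrison formula and a trace bound give
$$\min\{1,\|z_0\|_{V^{-1}}^2\}\le2\|z_0\|_{V'^{-1}}^2,\qquad\sum_{t=0}^{T_s}\|z_t\|_{V'^{-1}}^2\le D.$$
Exchangeability yields $\theta\,\mathbb E[\xi(x)h(x,A)^2]\le2D/T_s$. Substituting into Step 2 finishes the proof. ∎

**Lemma 6.** *There is an absolute constant $C_0\ge1$ such that the following hold whenever $T_s\ge C_0b^2D\ln(2K)\,n_s/\theta$ for all $s<b$.*

*(a) In every round, for every covariate and deviation, the ladder contributes at most $\theta b\epsilon$ to the left side of (1).*

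*(b) It contributes at most $\theta b^2w_s$ to the expected regret of each round of batch $s$.*

*(c) Choosing the arm of highest posterior mean given $S_{b,b-1}$ has expected regret at most $2b^2\Delta$.*

*Proof.* By (3), each active cohort contributes at most $w_s$ to $F_{s,x}(\phi_{s-1})$. Thus
$$F_{s,x}(\phi_{s-1})\le\mathbf 1\{s>c_0\}\,m_s\mathcal R_x(M_s,\phi_{s-1})+bw_s.\tag{9}$$

The ladder's contribution to (1) is $\theta[F_{s,x}(\phi_s)-F_{s,x}(\sigma\circ\phi_s)]$. For $s>c_0$ it is nonpositive, by the choice of $\phi_s$. For $s\le c_0$ we have $\phi_s=\phi_{s-1}$, so (9) and (L1) bound it by $\theta b\epsilon$. This proves (a).

Write $\bar s=\max(s,c_0)$. We prove the following by induction on $s=0,\dots,b-1$, for all $c>\bar s$ and $s\le s'<c$:
$$\mathcal R(M_{c,s'},\phi_s)\le\mathcal R(M_{c-1},\phi_s)+e_{c,s},\tag{10}$$
$$\mathcal R(M_{\bar s},\phi_s)\le s(b+1)\Delta.\tag{11}$$
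Chaining (10) from cohort $c$ down to cohort $\bar s+1$, and using (11) and (L2), gives
$$\mathcal R(M_{c,s'},\phi_s)\le s(b+1)\Delta+b\,e_{c,s}\le2b^2e_{c,s}.\tag{12}$$

Inequality (10) is trivial when $e_{c,s}=1$, which includes $s=0$. Otherwise $c$ is active. Then (3), inequality (12) at $s-1$, and (L3) give
$$\mathbb E_x[1/\xi_{c,s}(x)]\le1+2b^2m_ce_{c,s-1}/w_s\le3b^2n_se_{c,s}^2.$$
Lemma 5 proves (10) if $C_0$ is large enough.

For $s\le c_0$, the left side of (11) is zero. For $s>c_0$, inequalities (10) and (11) at $s-1$ give
$$\mathcal R(M_s,\phi_{s-1})\le\big((s-1)(b+1)+1\big)\Delta.$$
The minimality of $\phi_s$, inequality (9) and $w_s=\Delta m_s$ now give
$$m_s\mathcal R(M_s,\phi_s)\le\mathbb E_xF_{s,x}(\phi_s)\le\mathbb E_xF_{s,x}(\phi_{s-1})\le s(b+1)\,m_s\Delta.\tag{13}$$
This proves (11) and completes the induction.

The ladder's regret per round is $\theta\,\mathbb E_xF_{s,x}(\phi_s)$. So (b) follows from (9) for $s\le c_0$, and from (13) otherwise.

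For (c), the rule $\phi_{b-1}(M_b)$ uses only $x$, $S_{b,b-1}$ and independent randomness. Its regret is at most $2b^2\Delta$ by (12). Maximizing the posterior mean is at least as good. ∎

### D.2 Proof of Theorem 1(a)

**The construction gives ladders.** Consider ladder $b$ of Section 3.3. Conditions (L1) and (L2) follow from Lemma 1 and $\Delta m_s\le\Delta\le\Delta_s$.

If $c$ is active in batch $s$, then (2) gives $n_se_{c,s}^2=m_ce_{c,s-1}/w_s$. For (L3) it remains to show that $w_s\le m_ce_{c,s-1}$.

- If $c<b$, then $\Delta m_c>\epsilon$ and $m_c\ge m_s$. Hence $w_s\le\Delta m_c\le m_ce_{c,s-1}$.
- If $c=b$, put $\Delta'=e_{b,s-1}\ge\Delta$. Rerunning (2) at scale $\Delta'$ can only decrease $e_{s-1}(1)$. Hence $\Delta_s\le\Delta'$, which is also trivially true for $s=1$. Therefore $w_s\le\Delta_s\le e_{b,s-1}$.

The batch lengths satisfy the hypothesis of Lemma 6. They cover the horizon because $r/\Delta_B\ge n$. Stopping at round $T$ does not affect earlier rounds.

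**Incentives.** Given $x_t$, the event that round $t$ is organic is independent of $\beta$ and of the data that the organic rule uses. That rule maximizes the posterior mean, so it contributes at most $0$ to (1). By Lemma 6(a), the ladders together contribute at most $B\cdot\theta B\epsilon=\epsilon/2$.

**Regret.** By Lemma 6(b) and (c), and since $w_s\le\Delta_s$, a round of batch $s$ has expected regret at most $3B^2\Delta_s$. Multiplying by the batch lengths and summing gives $\mathrm{Reg}\le CB^7\ln(2K)Dr$. ∎

### D.3 Proof of Theorem 4

Let $\kappa=k+1$, $c_0=k$, $b=k+1+\lceil\log_2(1/\epsilon)\rceil$ and $\theta=1/b$. Put
$$\Delta^{(j)}=n^{-(1-2^{-j})/2}\quad(0\le j\le k),\qquad\psi(i)=2^i+i-1.$$
For $j=1,\dots,k$, define a ladder at scale $\Delta=\Delta^{(j)}$ by
$$m_c=\kappa^{c-b},\qquad w_s=\Delta\kappa^{s-b},\qquad n_s=\kappa^3/\Delta^2,\qquad e_{c,s}=\min\{1,\Delta\kappa^{\psi(c-1-s)}\}.$$
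Condition (L1) is immediate. Since $\kappa^{\psi(k)}\ge n$, we have $e_{c,s}=1$ whenever $c-1-s\ge k$. With $\psi(0)=0$, this gives (L2). It also shows that each cohort is active in at most $k$ batches. Condition (L3) follows from the identity $3+2\psi(i)=i+1+\psi(i+1)$.

Run these ladders one after another, with the shortest batch lengths that Lemma 6 allows. Organic rounds use the last cohort of the most recently completed ladder, or the prior if there is none. After ladder $k$, all rounds are organic. As in Section D.2, the algorithm is ex ante $\epsilon$-DBIC.

During ladder $j$, the regret per round is at most $3b^2\Delta^{(j-1)}$. This ladder lasts at most $Cb^4\kappa^3D\ln(2K)/(\Delta^{(j)})^2$ rounds. Moreover,
$$\Delta^{(j-1)}/(\Delta^{(j)})^2=\sqrt n,\qquad\Delta^{(k)}\le\sqrt{2/n}.$$
Since $k,\kappa\le b$, the total regret is at most $Cb^{10}\ln(2K)D\sqrt n$.

The analysis uses only the marginal probability that each cohort is on. Over all $k$ ladders, the masses of the cohorts $c<b$ sum to at most $k/(\kappa-1)=1$. We can therefore couple their switches so that at most one of them is on. Counting the last cohort of each ladder, at most $k+1$ cohorts are on.

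The platform needs to read rewards only at the end of a ladder batch in which one of these cohorts is active. There are at most $k(k+1)$ such times. They are determined by the hidden switches, so they form a secret schedule. ∎

### D.4 Proof of Corollary 2

(a) Run the algorithm of Section 3.3 with $\epsilon=\tau\rho$. Its assignment probabilities sum to at most $\frac12$, so we can add an assignment of probability $\frac12$ for the tip. In a round so assigned, recommend $Z$ if $Z\ne0$. If $Z=0$, maximize the posterior mean given $Z$ and the organic rule's data.

For any deviation other than the identity, these rounds contribute at most $-\tau\rho/2$ to (1). This cancels the ladders' contribution of at most $\epsilon/2$. The regret bound increases by at most $K\rho T$.

(b) Given $Z=0$, draw $\beta$ from the hard prior for $\epsilon=2K\rho$. Given $Z=i\ge1$, let arm $i$ have mean $1$ and all other arms mean $0$. Conditioned on $Z=0$, an exactly DBIC algorithm satisfies (1) with right side $K\rho/(1-K\rho)\le2K\rho$. The lower bound therefore applies on this event, which has probability at least $\frac12$. ∎

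## Appendix E. Proof of the Phase Transition

### E.1 Key Lemmas

Let $r>1$ and $\epsilon=r^{-1-\Lambda}$, with $\Lambda>0$. Write $\Delta_s=r^{g_s-1}$. By homogeneity, $g_s=g_s(\Lambda)$ does not depend on $r$. By Lemma 1, it lies in $(0,1]$, is nonincreasing in $s$, and is nondecreasing in $\Lambda$. Define
$$\Sigma_b=\sum_{s<b}(2g_b-g_s)_+.$$

**Lemma 7.** *For every $b$, $\Sigma_b\le2\Lambda+g_b(5+\log_2(1/g_b))$. If $g_b\le\frac18$, then also $\Sigma_b\ge2\Lambda-bg_b^2$.*

*Proof.* Run (2) at a scale $\Delta=r^{g-1}$ with $0<g\le g_b$ and $g<1$. Then $\epsilon<\Delta\le\Delta_s$, so $w_s=\max(\epsilon,\Delta m_s)$. For $s\le b$, define $u_s$ by
$$\max(\epsilon,\Delta m_s)=\epsilon r^{u_s}.$$
Thus $u_1=0$, $0\le u_s\le\Lambda+g$, and $m_s=1$ exactly when $u_s=\Lambda+g$. Put $h_s=2g-g_s$. This sequence is nondecreasing and at most $g$.

By (5), a mass $m=\epsilon r^u/\Delta$ has $e_{c-1}(m)\le\Delta$ if and only if, for some $a<c$,
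$$\sum_{s=a}^{c-1}2^{s-c}(u-u_s-h_s)+2^{a-c}(1-g)\le0.\tag{14}$$
So for $c\ge2$, $u_c$ is the positive part of the largest $u\le\Lambda+g$ with this property. We also use a telescoping identity: if $U_{s+1}=U_s+k_s/2$ for $a\le s<c$, then
$$\sum_{s=a}^{c-1}2^{s-c}(U_s+k_s)=U_c-2^{a-c}U_a.\tag{15}$$

**Step 1: upper bound on $\Sigma_b$.** Take $g<g_b$, so that $u_c<\Lambda+g$ for all $c\le b$. Let $a$ be the first index below $b$ with $h_a\ge0$. Put $j=\lceil\log_2(1/g)\rceil$ and $a'=a+j$. If no such $a$ exists, or if $a'\ge b$, then $\sum_{s<b}(h_s)_+\le jg$.

Otherwise set $U_{a'}=-2^{-j}$ and $U_{s+1}=U_s+h_s/2$. We claim that $u_c\ge U_c$ for $a'\le c\le b$. This is trivial if $U_c\le0$. If $U_c>0$, evaluate (14) at $u=U_c$. Drop the nonnegative terms $u_s+h_s$ for $a\le s<a'$, and apply the induction hypothesis and (15) to the rest. The left side of (14) is at most
$$U_c-(U_c-2^{a'-c}U_{a'})+2^{a-c}=0.$$
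Hence $u_c\ge\min(U_c,\Lambda+g)$. Since $u_c<\Lambda+g$, the claim follows.

In particular $U_b<\Lambda+g$. In all cases, therefore,
$$\sum_{s<b}(h_s)_+\le2\Lambda+4g+jg.$$
Letting $g\uparrow g_b$ proves the first assertion.

**Step 2: lower bound on $\Sigma_b$.** Take $g=g_b\le\frac18$. Set $U_1=0$ and $U_{s+1}=U_s+k_s/2$, where $k_s=(h_s)_++g^2\le2g$. We claim that $u_c\le U_c$ for all $c\le b$.

Let $c$ be the first index at which this fails. Then $u_c>0$, so (14) holds at $u=u_c$ for some $a=c-j$ with $j\ge1$. By (15), its left side is strictly greater than
$$2^{-j}\big(1-g-(U_c-U_a)\big)+(1-2^{-j})g^2\ \ge\ 2^{-j}\big(1-(j+1)g\big)+g^2/2.$$
The last expression is nonnegative if $(j+1)g\le1$. Otherwise $j\ge8$, and
$$2^{-j}(j+1)\le\frac1{2(j+1)}\le\frac g2,$$
so it is again nonnegative. This contradicts (14).

Therefore $\Lambda\le u_b\le U_b\le(\Sigma_b+bg_b^2)/2$. ∎

**Lemma 8.** *As $b\to\infty$, $b\,g_b\to2\Lambda/(1-\ln2)$.*

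*Proof.* If $g_b$ had a positive limit, then $\Sigma_b$ would diverge, contrary to Lemma 7. Hence $g_b\to0$. By Riemann sums,
$$H_k:=\sum_{j=1}^{k-1}\Big(\frac2k-\frac1j\Big)_+\longrightarrow\ 1-\ln2.$$

Let $\gamma>2\Lambda/(1-\ln2)$. Choose $k_0$ and $\eta>0$ such that $\gamma H_k>2\Lambda+\eta$ for all $k\ge k_0$. Choose $b_0$ such that $g_{b_0}\le\gamma/k_0$ and $\Sigma_b\le2\Lambda+\eta$ for all $b\ge b_0$. We claim that $g_{b_0+k}\le\gamma/k$ for all $k\ge1$. A first failure would have $k>k_0$ and would give $\Sigma_{b_0+k}\ge\gamma H_k$, which is impossible.

This proves $\limsup bg_b\le2\Lambda/(1-\ln2)$. In particular $bg_b^2\to0$, so $\Sigma_b\to2\Lambda$ by Lemma 7.

Now let $0<\gamma<2\Lambda/(1-\ln2)$. Choose $b_0$ such that $\Sigma_b>\gamma H_k$ for all $b,k\ge b_0$. Choose an integer $b_1\ge0$ such that $g_b\ge\gamma/(b+b_1)$ for all $b\le b_0$. This inequality then holds for every $b$, because a first failure would give $\Sigma_b\le\gamma H_{b+b_1}$. Hence $\liminf bg_b\ge\gamma$. ∎

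### E.2 Proof of Theorem 2

**Case $\alpha>\frac12$.** Fix $y>0$, and take $r=n^f$ with $f=\frac12+y/B$. Then $\epsilon=r^{-1-\Lambda_B}$, where $\Lambda_B=\alpha/f-1\to2\alpha-1$. The condition $r/\Delta_B\ge n$ is equivalent to
$$g_B(\Lambda_B)\le2-1/f.$$
By Lemma 8 and monotonicity in $\Lambda$, $B$ times the left side tends to $2(2\alpha-1)/(1-\ln2)$. Also, $B$ times the right side tends to $4y$. So for large $B$, the condition holds if $y>(\alpha-\frac12)/(1-\ln2)$ and fails if $y$ is smaller than this value.

**Case $\alpha<\frac12$.** Lemma 1 gives $r/\Delta_B\le r^{2-2^{1-B}}$. Hence $f_B(\alpha)\ge1/(2-2^{1-B})$.

For the converse, use Lemma 8 to choose $b_0$ with $g_{b_0}(1)\le1-2\alpha$. Let $r\ge\sqrt n$, so that $\epsilon\ge r^{-2\alpha}\ge r^{-2}$. Monotonicity in $\epsilon$ gives
$$\Delta_s\le r^{g_s(1)-1}\le r^{-2\alpha}\le\epsilon\qquad(s\ge b_0).$$
Thus $W_s=r$ for all $s\ge b_0$, at every trial scale. For $B>b_0$, (5) with $a=b_0$ gives $\Delta_B\le r^{-(1-2^{b_0-B})}$. Therefore $f_B(\alpha)\le1/(2-2^{b_0-B})$. Both bounds on $f_B(\alpha)$ are $\frac12+\Theta_\alpha(2^{-B})$. ∎
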